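# Sharp minorization bounds for multi-dimensional diffusions with bounded drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusions $dX_s=\mu(X_s)ds+dB_s$ on $\mathbf R^k$ whose drift takes all its values in a box with diagonal at most $L$. We show that the worst-case minorization constant $\epsilon$ of a ball of radius $R$ at time $t$ satisfies, up to absolute constant factors,

$$\log\frac1\epsilon\;\asymp\;\frac{R^2}{t}+R\sqrt{\frac kt}+RL\sqrt{\log\Big(2+\frac{k}{1+RL}\Big)}\,.$$

Hence the dimension-free pseudo-small set bound of Roberts and Rosenthal (1996) has no dimension-free counterpart for small sets, however large $t$ is. However, if $t\ge k/L^2$ and $RL\le\sqrt k$, the exponent loses only a factor of order $\sqrt{\log 2k}$. For sets of $N$ starting points, the same formula holds with $\min(k,\log_2N)$ in place of $k$.

**Keywords.** Diffusion, minorization condition, small set, pseudo-small set, logarithmic Sobolev inequality.

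**AMS Subject Classification.** 60J60, 60J25.

## 1. Introduction.

A minorization condition asks that the transition laws from all points of a set have a common part of mass $\epsilon$. We ask how large an $\epsilon$ can be guaranteed for a diffusion $dX_s=\mu(X_s)ds+dB_s$ on $\mathbf R^k$, given only bounds on $\mu$.

Roberts and Rosenthal (1996) gave an explicit constant for $k=1$. For $k\ge2$ they coupled two processes at a time by reflection (cf. Lindvall and Rogers, 1986), and obtained only a pairwise condition, which they called pseudo-smallness. Suppose that $\mu$ takes all its values in a box with diagonal $L$. Their Theorem 9 then makes a ball of radius $R$ pseudo-small, with a constant which does not involve $k$ and which tends to $e^{-RL}$ as $t\to\infty$. Pairwise conditions suffice for coupling bounds, but regeneration constructions use a true small set. It is thus natural to ask how much of that theorem survives for small sets.

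The two notions were compared for general chains by Roberts and Rosenthal (2001), who gave examples where the constants differ. Dimension-free pairwise estimates have since been developed much further (e.g. Eberle, 2016), and Qin and Hobert (2021) showed limitations of one-step minorization for discrete time chains.

For diffusions, small sets are usually obtained from Harnack inequalities or from lower bounds on densities; see Veretennikov (2020) for a survey. In fixed dimension, the optimal dependence of elliptic Harnack constants on the size of the drift is known (Sirakov and Souplet, 2024). The optimal pointwise density bounds for bounded drifts are also known (Qian and Zheng, 2002; Baños and Krühner, 2014). But a pointwise bound valid for the whole class of drifts cannot give more than $\epsilon=e^{-\sqrt{kRL}}$, as we check in Section 5.1.

Here we find the order of the worst-case exponent $\log(1/\epsilon)$ for globally bounded drifts, for all $k,R,L$ and $t$ (Section 2). For example, if $R=L=1$ and $t\ge k\ge 2$, it is $\sqrt{\log k}$. This compares with order $1$ for pairs of points, and at least $\sqrt k$ from pointwise bounds. We also give a minorization which needs the drift bound only on a sufficiently large cube.

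The main step (Section 3) limits the information which the early part of a path can carry about its endpoint. We show that the information per unit time grows by at most a constant times $L^2$ over each dyadic range of times, and that only about $\log k$ such ranges matter. A change of measure turns this into a minorization (Section 4). In Section 5 we construct a diffusion which makes use of every one of these ranges.

## 2. Bounds involving medium sets.

We first fix notation and state the results. The proofs occupy the remaining sections.

Write $|\cdot|$ for the Euclidean norm, and $P^t(x,\cdot)$ for the transition probabilities of $dX_s=\mu(X_s)ds+dB_s$, where $B$ is standard Brownian motion in $\mathbf R^k$ and $\mu$ is measurable. A set $C$ is *$(t,\epsilon)$-small* if some probability measure $Q$ satisfies $P^t(x,\cdot)\ge\epsilon Q(\cdot)$ for all $x\in C$. It is *$(t,\epsilon)$-pseudo-small* if each of its two-point subsets is $(t,\epsilon)$-small. The *overlap* $\epsilon_t(C)$ is the largest $\epsilon$ for which $C$ is $(t,\epsilon)$-small. It is non-decreasing in $t$.

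As in Roberts and Rosenthal (1996), a set $S$ is *$[\mathbf c,\mathbf d]$-medium* if $c_i\le\mu_i(x)\le d_i$ for all $x\in S$ and all $i$. More generally, we call $S$ *$L$-medium* if there is a vector $\bar\mu$ with $|\mu(x)-\bar\mu|\le L/2$ on $S$. A $[\mathbf c,\mathbf d]$-medium set is $L$-medium whenever $|\mathbf d-\mathbf c|\le L$.

Given $R,L,t>0$ and $N\in\{2,3,\dots,\infty\}$, put $n=\min(k,\log_2N)$, and

$$K=\frac{R^2}{t}+R\sqrt{\frac nt}+RL\sqrt{\log\Big(2+\frac n{1+RL}\Big)}\,,$$

$$K_0=\frac{4R^2}{t}+2RL+2R\sqrt{\frac{4n}t+L^2\Big(3+\log^+\frac{4n}{RL}\Big)}\,.$$

**Theorem 1.** *There is an absolute constant $A$ with the following property. Suppose that $\mathbf R^k$ is $L$-medium, and that $C$ has at most $N$ points and lies in a closed ball of radius $R$. Then for every $t>0$,*

$$\epsilon_t(C)\ge e^{-K_1},\qquad\text{where } K_1=\min(K_0,AK).$$

The quantity $K_0$ is included because it is explicit. It has the same order as $K$ when $RL\ge1$.

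Drifts are often bounded only locally, and the following version covers that case.

**Corollary 2.** *Let $\mu$ be locally bounded, with non-explosive diffusion. Let $C$ have at most $N$ points, all within distance $R$ of $x_0$. Suppose that the cube $x_0+[-w,w]^k$ is $[\mathbf c,\mathbf d]$-medium, where $|\mathbf d-\mathbf c|\le L$ and*

$$w\ge R+t\max_i\max(|c_i|,|d_i|)+\sqrt{2t\log4k}\,.$$

*Then $\epsilon_s(C)\ge\frac16e^{-3K_1}$ for all $s\ge t$.*

Our second theorem shows that no term of $K$ can be reduced, even for smooth drifts with values in a box.

**Theorem 3.** *There is an absolute constant $a>0$ with the following property. Given $k,N,R,L,t$, there are a $C^\infty$ drift for which $\mathbf R^k$ is $[-\mathbf d,\mathbf d]$-medium with $2|\mathbf d|\le L$, and a set $C$ of at most $N$ points in a closed ball of radius $R$, such that*

$$\epsilon_t(C)\le e^{-aK}.$$

*There are also such a drift and such a set, not depending on $t$, for which*

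$$\sup_{t>0}\epsilon_t(C)\le\exp\left(-aRL\sqrt{\log\Big(2+\frac n{1+RL}\Big)}\,\right).\tag{1}$$

**Remark.** Taking $N=\infty$ gives the formula in the abstract, and $N=2$ is the pseudo-small case. In between, if $R=L=1$ and $k,t\ge\log_2N$, then the worst overlap of $N$ transition laws is $\exp(-\Theta(\sqrt{\log\log N}))$ as $N\to\infty$.

Both theorems use the following standard description of the overlap. If $p_t$ is the transition density, then

$$\epsilon_t(\{x_1,\dots,x_N\})=\int\min_jp_t(x_j,y)\,dy=\inf\sum_{j=1}^N\mathbf E_{x_j}f_j(X_t),\tag{2}$$

where the infimum is over measurable $f_j\ge0$ with $\sum_jf_j=1$.

## 3. Information carried by the start of a path.

Throughout this section $N$ is finite, $\ell=L/2$, and

$$dX_s=b(s,X_s)ds+dB_s,\qquad X_0=0,$$

where $b$ is smooth and compactly supported on $[0,t]\times\mathbf R^k$, with $|b|\le\ell$. We fix smooth, strictly positive functions $f_1,\dots,f_N$ which sum to $1$ and are constant outside a compact set. Put

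$$h_j(s,x)=\mathbf E\big(f_j(X_t)\mid X_s=x\big),\qquad F=\sum_j\frac{|\nabla h_j|^2}{h_j}\,.$$

The $h_j$ sum to $1$, are bounded away from $0$, have bounded derivatives, and solve $\partial_sh_j+\frac12\Delta h_j+b\cdot\nabla h_j=0$. In particular $F$ is bounded.

Let $V$ be a random index which, given the path of $X$, equals $j$ with probability $f_j(X_t)$. Let $I(s)$ be the mutual information between $X_s$ and $V$. By Itô's formula,

$$I(s)=\sum_j\mathbf E\left(h_j(s,X_s)\log\frac{h_j(s,X_s)}{h_j(0,0)}\right)=\frac12\int_0^s\mathbf EF(r,X_r)\,dr.\tag{3}$$

(For identities of this kind, see Föllmer, 1985; Wibisono, Jog and Loh, 2017.)

Let $\gamma_s$ be the density of $B_s$. The logarithmic Sobolev inequality of Gross (1975) states that, for smooth $g>0$ with $\int g\gamma_s<\infty$,

$$\int g\log\Big(\frac{g}{\int g\gamma_s}\Big)\gamma_s\;\le\;\frac s2\int\frac{|\nabla g|^2}{g}\,\gamma_s.\tag{4}$$

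We apply it to the conditional laws of $X_s$ given $V$. (Li and Zadik, 2026, use a related comparison with a Gaussian reference measure for Gaussian channels.)

**Lemma 4.** *For $0<s\le u\le t$,*

$$\frac{I(s)}s\le\frac{I(u)}u+\ell^2\Big(1+2\log\frac us\Big).$$

**Proof.** Write the density of $X_s$ as $p_s=\rho_s\gamma_s$, and set

$$D(s)=\int p_s\log\rho_s,\qquad J(s)=\int p_s|\nabla\log\rho_s|^2.$$

By Girsanov's theorem, the path up to time $s$ has entropy at most $\ell^2s/2$ relative to Wiener measure. Hence $0\le D(s)\le\ell^2s/2$.

Also, $\rho_s(x)$ is the mean of the Girsanov density along a Brownian bridge from $0$ to $x$. Since $b$ is smooth with compact support, this shows that $\rho_s$, $1/\rho_s$, and the first two space derivatives of $\rho_s$ grow at most exponentially in $|x|$, locally uniformly in $s>0$. We may therefore differentiate $D$ and integrate by parts:

$$\begin{aligned}D'&=\int\Big(\tfrac12\Delta p_s-\operatorname{div}(bp_s)\Big)\log\rho_s-\tfrac12\int\rho_s\Delta\gamma_s\\&=\int p_s\,b\cdot\nabla\log\rho_s-\frac J2\;\le\;\ell\sqrt J-\frac J2\;\le\;\ell^2-\frac J4.\end{aligned}\tag{5}$$

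Now apply (4) to $g=h_j(s,\cdot)\rho_s$, for which $\int g\gamma_s=h_j(0,0)$, and sum over $j$. The left sides add up to $I(s)+D(s)$. On the right, the cross terms cancel because $\sum_j\nabla h_j=0$. Using (3) and (5), we get

$$I+D\le\frac s2\big(\mathbf EF(s,X_s)+J\big)\le s\,(I'-2D'+2\ell^2).$$

Since $D\ge0$, the function $G=I-2D$ satisfies $G\le s(G'+2\ell^2)$. That is, $(G/s)'\ge-2\ell^2/s$. Integrate from $s$ to $u$, and use $D(u)\ge0$ and $2D(s)/s\le\ell^2$. ∎

Lemma 4 does not involve $k$ or $N$. These enter through the choice of $u$.

**Lemma 5.** *For $0<s\le t/2$,*

$$I(s)\le n+4\ell^2s,\tag{6}$$

$$\frac{I(s)}s\le\frac{2n}t+\ell^2\Big(6+2\log^+\frac n{\ell^2s}\Big).\tag{7}$$

**Proof.** Since $V$ takes $N$ values, $I(s)\le\log N\le\log_2N$.

Next, $X_s,X_{2s},V$ form a Markov chain, so $I(s)$ is at most the mutual information between $X_s$ and $X_{2s}$. This in turn is at most the mean entropy of the conditional law of $X_{2s}$ given $X_s$, relative to any fixed law. We take that law to be $\gamma_s$. Brownian motion started at $z$, with constant drift $-z/s$, has law $\gamma_s$ after time $s$. By Girsanov's theorem, the relative entropy given $X_s=z$ is therefore at most $(\ell s+|z|)^2/(2s)$. As $|X_s|\le\ell s+|B_s|$,

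$$I(s)\le\frac{\mathbf E(2\ell s+|B_s|)^2}{2s}\le4\ell^2s+k.$$

This proves (6).

For (7), use Lemma 4 with $u=\min(t/2,\max(s,n/\ell^2))$, and bound $I(u)$ by (6). Here $n/u\le2n/t+\ell^2$ and $\log(u/s)\le\log^+(n/(\ell^2s))$. ∎

The bound (7) diverges as $s\to0$. The next result removes the divergence. It is needed only when $RL<1$.

**Proposition 6.** *There is an absolute constant $A_0$ such that, for $s<t$ and all $x$,*

$$F(s,x)\le A_0\Big(\frac n{t-s}+\ell^2\log2n\Big).$$

**Proof.** Below, $A_1,A_2,\dots$ are absolute constants. Put $\Gamma(\tau)=n/\tau+\ell^2\log2n$, and let $\Lambda$ be the supremum of $F(s,x)/\Gamma(t-s)$. It is finite because $F$ is bounded.

Fix a point $(s,x)$. Translating space and time, we take it to be $(0,0)$, so that $t$ now denotes the time remaining. Let

$$T_0=\min\big(t/2,\ \delta/(\ell^2n)\big),$$

where $\delta\in(0,1]$ will be an absolute constant. On $[0,T_0]\times\mathbf R^k$ we have $F\le F^*:=2\Lambda\Gamma(t)$.

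For $0<T\le T_0$, the backward equation gives

$$h_j(0,x)=\mathbf Eh_j(T,x+B_T)+\int_0^T\mathbf E(b\cdot\nabla h_j)(r,x+B_r)\,dr.$$

Differentiating at $x=0$, we get $\nabla h_j(0,0)=v_j+\int_0^Tw_j(r)\,dr$, where

$$v_j=\mathbf E\nabla h_j(T,B_T),\qquad w_j(r)=\frac1r\,\mathbf E\big(B_r\,(b\cdot\nabla h_j)(r,B_r)\big).$$

For $N$-tuples of vectors we use the norm $\|v\|^2=\sum_j|v_j|^2/h_j(0,0)$. Then

$$\sqrt{F(0,0)}\le\|v\|+\int_0^T\|w(r)\|\,dr.\tag{8}$$

Let $Z_r$ be the Girsanov density which gives $B$ the drift $b$ on $[0,r]$. For $r\le T_0$ we have $\mathbf EZ_r^2\le e^\delta$ and $\mathbf EZ_r^{-2}\le e^{3\delta}$, so that $\mathbf E|Z_r^{-1}-Z_r|\le A_1\sqrt\delta$. Also $\mathbf E(Z_rh_j(r,B_r))=h_j(0,0)$. Thus, by the Cauchy–Schwarz inequality, any random scalar or vector $\xi$ satisfies

$$\frac{|\mathbf E\xi|^2}{h_j(0,0)}\le\mathbf E\,\frac{|\xi|^2}{Z_rh_j(r,B_r)}.\tag{9}$$

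Applying (9) to each $v_j$ gives

$$\|v\|^2\le\mathbf E\big(Z_T^{-1}F(T,B_T)\big)\le\mathbf EF(T,X_T)+A_1\sqrt\delta\,F^*.$$

For fixed $r$, choose deterministic unit vectors $e_j$ with $|w_j(r)|=e_j\cdot w_j(r)$. We have $\mathbf E\max_j(e_j\cdot B_r)^4\le A_2n^2r^2$. Indeed, if $n=k$ we bound the maximum by $|B_r|^4$, and otherwise we use a union bound on the Gaussian tails. Applying (9) to each $e_j\cdot w_j(r)$, and then the Cauchy–Schwarz inequality, gives

$$\|w(r)\|^2\le\frac{\ell^2F^*}{r^2}\,\mathbf E\Big(Z_r^{-1}\max_j(e_j\cdot B_r)^2\Big)\le\frac{A_3\ell^2nF^*}r.$$

The integral in (8) is therefore at most $2\sqrt{A_3\delta F^*}$, and so

$$F(0,0)\le2\,\mathbf EF(T,X_T)+A_4\sqrt\delta\,F^*.$$

Fix $\delta$ with $A_4\sqrt\delta\le1/4$, and average over $T\in(0,T_0)$. By (3),

$$F(0,0)\le\frac{4I(T_0)}{T_0}+\frac\Lambda2\,\Gamma(t).$$

We have $4I(T_0)/T_0\le A_5\Gamma(t)$, by (6) if $T_0=t/2$ and by (7) otherwise. The point was arbitrary, so $\Lambda\le A_5+\Lambda/2$. Hence $\Lambda\le2A_5$. ∎

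## 4. Change of measure and small sets.

To bound the sum in (2), we shift a single path so that it starts from any chosen $x_j$ and keeps its endpoint. This is a form of coupling by change of measure (cf. Arnaudon, Thalmaier and Wang, 2006). The difficulty is that the relevant index is $V$, which depends on the endpoint. The stochastic integral in the Girsanov density then no longer has mean zero, and Section 3 is what controls it.

**Lemma 7.** *In the setting of Section 3, let $|x_1|,\dots,|x_N|\le R$ and $0<T\le t$. Put*

$$M^2=\frac{2I(T)}T,\qquad\lambda=L+\frac RT,\qquad K(T)=\lambda TM+\frac{\lambda^2T}2.$$

*Then $\sum_j\mathbf E_{x_j}f_j(X_t)\ge e^{-K(T)}$.*

*Furthermore, let $X^j_s=X_s+(1-s/T)^+x_j$, where $X_0=0$. If $\mathcal G$ is a Borel set of paths which contains all of $X^1,\dots,X^N$ with probability at least $1/2$, then*

$$\sum_j\mathbf E_{x_j}\big(f_j(X_t)\,;\,X\in\mathcal G\big)\ge\tfrac16e^{-3K(T)}.$$

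**Proof.** We have $dX^j_s=b(s,X^j_s)ds+dB_s+\beta^j_s\,ds$, where

$$\beta^j_s=\big(b(s,X_s)-b(s,X^j_s)-x_j/T\big)\mathbf 1_{s<T},\qquad|\beta^j_s|\le\lambda.$$

Set $Z^j=\exp\big(-\int_0^T\beta^j\cdot dB-\frac12\int_0^T|\beta^j|^2ds\big)$. Under the measure $Z^j\mathbf P$, the process $X^j$ is the diffusion started at $x_j$. Since $X^j_t=X_t$,

$$\sum_j\mathbf E_{x_j}\big(f_j(X_t)\,;\,X\in\mathcal G\big)=\mathbf E\big(Z^V;\,X^V\in\mathcal G\big).\tag{10}$$

Conditioning on $V=j$ weights the law of the path by the terminal value of the martingale $h_j(s,X_s)/h_j(0,0)$. So, given $V=j$, the process $B_s-\int_0^su^j_r\,dr$ is a Brownian motion, where $u^j_r=\nabla\log h_j(r,X_r)$. Moreover $\mathbf E|u^V_r|^2=\mathbf EF(r,X_r)$, and so $\mathbf E\int_0^T|u^V_r|^2dr=TM^2$ by (3). Write

$$-\log Z^V=\int_0^T\beta^V\cdot(dB-u^Vds)+\int_0^T\beta^V\cdot u^Vds+\frac12\int_0^T|\beta^V|^2ds.$$

The first term has mean zero and $L^2$ norm at most $\lambda\sqrt T$. The second has $L^2$ norm at most $\lambda TM$. The third lies between $0$ and $\lambda^2T/2$. Consequently

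$$\mathbf E(-\log Z^V)\le K(T),\qquad\big(\mathbf E(\log Z^V)^2\big)^{1/2}\le K(T)+\sqrt{2K(T)}.$$

Taking $\mathcal G$ to be the whole path space in (10), Jensen's inequality gives the first assertion.

For the second, apply Jensen's inequality conditionally on $\{X^V\in\mathcal G\}$, an event of probability at least $1/2$. The right side of (10) is then at least $\frac12\exp\big(-\sqrt2K(T)-2\sqrt{K(T)}\big)$. The claim follows because $2\sqrt{K(T)}\le1+K(T)$ and $2e<6$. ∎

**Proof of Theorem 1.** First consider the setting of Lemma 7, with $T=\min(t/2,R/L)$. Then $\lambda T\le2R$, so

$$K(T)\le2RM+\frac{4R^2}t+2RL.$$

By (6) if $T=t/2$, and by (7) if $T=R/L$,

$$M^2\le\frac{4n}t+L^2\Big(3+\log^+\frac{4n}{RL}\Big).$$

Thus $K(T)\le K_0$. If $RL\ge1$, then $K_0\le AK$ for a suitable absolute $A$. If $RL<1$, then (3) and Proposition 6 give $M^2\le A_0(2n/t+\ell^2\log2n)$, and again $K(T)\le AK$. In all cases $K(T)\le K_1$.

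Now let $C=\{x_1,\dots,x_N\}$ be finite, with $x_0$ the centre of the ball. The process $X_s-x_0-s\bar\mu$ has drift $b(s,x)=\mu(x+x_0+s\bar\mu)-\bar\mu$, and $|b|\le\ell$. This translation does not affect overlaps. By truncation and mollification, $b$ is the almost everywhere limit of drifts $b^{(r)}$ of the kind used in Section 3. From each starting point, the relative entropy of the two path laws is

$$\tfrac12\,\mathbf E\int_0^t|b-b^{(r)}|^2(s,X_s)\,ds.$$

This tends to $0$, since each $X_s$ has a density. The path laws therefore converge in total variation, and $\sum_j\mathbf E_{x_j}f_j(X_t)\ge e^{-K_1}$ for all $(f_j)$ of the kind used in Section 3.

Such $(f_j)$ suffice in (2). Indeed, a measurable family may be set equal to $1/N$ outside a large ball, mollified, and mixed with the constant family $1/N$, with an arbitrarily small change in the sum. This proves the theorem for finite $C$.

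Finally let $C$ be infinite. Let $\epsilon$ be the infimum of the overlaps of its finite subsets. Since $K_1$ is non-decreasing in $n$, we have $\epsilon\ge e^{-K_1}$. Choose increasing finite sets $C_r$ with $\epsilon_t(C_r)\to\epsilon$, and let $g=\lim_r\min_{x\in C_r}p_t(x,\cdot)$. Then $\int g=\epsilon$, while $\int\min(g,p_t(x,\cdot))\ge\epsilon$ for each $x\in C$. Hence $g\le p_t(x,\cdot)$ almost everywhere for each $x\in C$, and $C$ is $(t,\epsilon)$-small. ∎

**Proof of Corollary 2.** Let $S$ be the cube. Replace $\mu$ by $\bar\mu=(\mathbf c+\mathbf d)/2$ outside $S$. This does not change the measures $\mathbf P_x(X_t\in\cdot\,,\ X\text{ stays in }S\text{ up to time }t)$, which lie below the original $P^t(x,\cdot)$. We repeat the preceding proof for these measures, using the second part of Lemma 7.

The approximating drifts can be chosen so that $\bar\mu+b^{(r)}$ has values in $\prod_i[c_i,d_i]$, since this box is convex and contains $\bar\mu$. The event

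$$\max_i\sup_{s\le t}|B^i_s|\le\sqrt{2t\log4k}$$

has probability at least $1-2ke^{-\log4k}=1/2$. On it, every path $x_0+s\bar\mu+X^j_s$ stays in $S$. This gives the bound at time $t$, and hence at all later times. ∎

## 5. Examples: diffusions with little overlap.

We prove Theorem 3 by giving one example for each term of $K$. In each case the starting points are the vertices of a box, and we use (2) with the indicators of the opposite orthants.

**Lemma 8.** *Let $Y^1,\dots,Y^m$ be independent one-dimensional diffusions, $dY^i_s=b_i(s,Y^i_s)ds+dB^i_s$, where each $b_i$ is bounded and continuous, and is Lipschitz and odd in the space variable. Let $\tau_i$ be the first zero of $Y^i$, and let $r_i>0$. Then*

$$\sum_{\sigma\in\{\pm1\}^m}\mathbf P_{(\sigma_1r_1,\dots,\sigma_mr_m)}\big(\sigma_iY^i_t<0\text{ for all }i\big)=\prod_{i=1}^m\mathbf P_{r_i}(\tau_i\le t).$$

*In particular, the overlap of the points $(\pm r_1,\dots,\pm r_m)$ is at most this product.*

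**Proof.** By independence and symmetry, the sum is $\prod_i2\mathbf P_{r_i}(Y^i_t<0)$. After time $\tau_i$ the law of $Y^i$ is symmetric, so the $i$-th factor is $\mathbf P_{r_i}(\tau_i\le t)$. The last statement follows from (2). ∎

### 5.1. Brownian motion; a one-dimensional repelling drift.

Take $\mu=0$, and use the first $m=\lfloor n\rfloor$ coordinates with $r_i=R/\sqrt m$. Each factor in Lemma 8 is $2\Phi(-z)$, where $z=R/\sqrt{mt}$ and $\Phi$ is the standard normal distribution function. We have $2\Phi(-z)\le e^{-z^2/2}$, and by log-concavity also $2\Phi(-z)\le e^{-z\sqrt{2/\pi}}$. So for these $2^m\le N$ points,

$$\log\frac1{\epsilon_t(C)}\ge\max\left(\frac{R^2}{2t},\ R\sqrt{\frac{2m}{\pi t}}\right).\tag{11}$$

Next give the first coordinate the drift $\ell\tanh(\ell y)$, with $\ell=L/2$, and give the others no drift. The scale function is $\tanh(\ell y)$. So for the two points $(\pm R,0,\dots,0)$ and all $t$,

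$$\epsilon_t(C)\le1-\tanh(\ell R)\le e^{-RL/2}.\tag{12}$$

**Remark.** *Pointwise density bounds.* Suppose that one measure lies below $P^t(x,\cdot)$ for all $|x|\le R$, and for all drifts with values in $[-\ell/\sqrt k,\ell/\sqrt k]^k$. Considering only constant drifts, it lies below the Brownian transition laws from the vertices of a cube of circumradius $R+\ell t$. By (11) with $m=k$, and since $R+\ell t\ge\sqrt{2RLt}$, its mass is at most $e^{-\sqrt{kRL}}$. It is thus essential that the minorizing measure in Theorem 1 depends on the drift.

### 5.2. A diffusion with many time scales.

We now let one coordinate serve as a clock. At times of order $i$, the $i$-th remaining coordinate is pushed away from $0$ with a force of order $i^{-1/2}$. The force then decays. It does so slowly enough that the coordinate may keep its sign for ever, and quickly enough that the total drift stays bounded.

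Fix a smooth function $\psi$ which vanishes on $(-\infty,1]$, satisfies $0\le\psi(u)\le u^{-1/4}$ for $u\ge1$, and equals $u^{-1/4}$ for $u\ge2$. On $\mathbf R^{m+1}$ consider

$$d\theta_s=ds+dB^0_s,\qquad dY^i_s=\frac1{\sqrt i}\,\psi\Big(\frac{\theta_s}i\Big)\tanh\Big(\frac{Y^i_s}{\sqrt i}\Big)ds+dB^i_s,\quad1\le i\le m.\tag{13}$$

Call its drift $\mu_0$. We have $|\mu_0|=1$ when $\theta\le1$, and otherwise

$$|\mu_0|^2\le1+\theta^{-1/2}\sum_{i\le\theta}i^{-1/2}\le3.$$

**Proposition 9.** *There is an absolute constant $a_0>0$ with the following property. If $q=m/(1+R)\ge100$, then there is a set $C$ of at most $2^m$ points, each at distance $R$ from the origin, such that the diffusion (13) satisfies*

$$\sup_{t>0}\epsilon_t(C)\le\exp\Big(-\frac{a_0}4R\sqrt{\log q}\Big).$$

**Proof.** Put $i_0=\lceil m/\sqrt q\,\rceil=\lceil(1+R)\sqrt q\,\rceil$ and $H=\sum_{i=i_0}^m1/i$. Since $m/\sqrt q\le i_0\le2m/\sqrt q$,

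$$1\le\tfrac14\log q\le\tfrac12\log q-\log2\le H\le\sqrt q,\qquad i_0\ge R\sqrt H+10.\tag{14}$$

Let $r_i=R/\sqrt{iH}$ for $i_0\le i\le m$, so that $\sum r_i^2=R^2$. Let $C$ consist of the points with $\theta=0$, with $Y^i=0$ for $i<i_0$, and with $Y^i=\pm r_i$ for $i\ge i_0$.

Call the clock *good* if $|B^0_s|<i_0+s/4$ for all $s$. The probability $p$ that it is not good is at most $2e^{-i_0/2}$. A good clock satisfies $s/2\le\theta_s\le3s/2$ for all $s\ge4i_0$.

Condition on a good clock path, and fix $i\ge i_0$. Starting $Y^i$ at $r_i$, put $y_u=Y^i_{iu}/\sqrt i$. Then

$$dy_u=\psi(\theta_{iu}/i)\tanh(y_u)\,du+dW_u,\qquad y_0=\frac R{i\sqrt H}\le1,$$

where $W$ is a standard Brownian motion. The drift is non-negative while $y_u\ge0$. If $u\ge4$ and $y_u\ge1$, it is at least $(3u/2)^{-1/4}\tanh1\ge\frac12u^{-1/4}$. Hence $y$ never reaches $0$ if both of the following independent events occur:

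$$E_1=\{y_0+W_u>0\text{ for all }u\le4,\text{ and }y_0+W_4\ge2\},$$

$$E_2=\Big\{W_u-W_4+\tfrac12\int_4^uv^{-1/4}dv>-1\text{ for all }u\ge4\Big\}.$$

By the reflection principle, $\mathbf P(E_1)=\mathbf P(|W_4-2|\le y_0)$, which is at least an absolute constant times $y_0$.

The probability of $E_2$ is an absolute constant, and it is positive. Indeed, the integral grows like $u^{3/4}$, so the increments of the process in $E_2$ from time $5$ onwards have an almost surely finite infimum. Independently, on $[4,5]$ that process has positive probability of staying above $-1$ and ending above any given level.

There is therefore an absolute $a_0\in(0,1/2]$ such that, for every good clock,

$$\mathbf P_{r_i}(\tau_i<\infty\mid\theta)\le1-a_0y_0\le\exp\Big(-\frac{a_0R}{i\sqrt H}\Big).$$

The product of these bounds over $i_0\le i\le m$ is $e^{-z}$, where $z=a_0R\sqrt H$.

The law of the clock is the same from every point of $C$, and given the clock the $Y^i$ are independent. We apply the identity of Lemma 8 conditionally, to the coordinates $i\ge i_0$, then average over the clock and use (2). This gives

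$$\epsilon_t(C)\le e^{-z}+p(1-e^{-z}).$$

By (14), $p\le2e^{-5}e^{-R\sqrt H/2}\le\frac12e^{-z}$. Hence $\epsilon_t(C)\le e^{-z}(1+z/2)\le e^{-z/2}$. Finally, $\sqrt H\ge\frac12\sqrt{\log q}$ by (14). ∎

### 5.3. Fitting the drift into a box.

The drift $\mu_0$ takes values in a ball of radius $\sqrt3$. However, the smallest coordinate box containing its range has diagonal of order $\sqrt{\log m}$, which would cancel the whole gain. We avoid this by doubling the dimension.

We use the following theorem of Kashin (1977). *There is an absolute constant $\kappa\ge1$ such that, for every positive integer $\nu$, the space $\mathbf R^{2\nu}$ has a $\nu$-dimensional subspace $\mathcal W$ on which*

$$|v|\le\frac\kappa{\sqrt{2\nu}}\sum_i|v_i|.$$

**Proof of Theorem 3.** By (11), the first two terms of $K$ are attained, up to an absolute factor, by Brownian motion. So it suffices to prove (1), and then to choose the better of the two examples for the given $t$. If $n/(1+RL)<300$, then (1) follows from (12). We therefore assume that $n/(1+RL)\ge300$.

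Let $\nu=\lfloor n/2\rfloor$ and $m=\nu-1$. Then $2\nu\le k$, $2^m\le N$ and $m\ge n/3$. Identify Kashin's subspace $\mathcal W$ isometrically with $\mathbf R^{m+1}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and let

$$U=\big[-\kappa/\sqrt{2\nu},\ \kappa/\sqrt{2\nu}\,\big]^{2\nu}.$$

At $v\in\mathcal W$, the support function of $\Pi U$ equals $\kappa(2\nu)^{-1/2}\sum_i|v_i|\ge|v|$. Hence $\Pi U$ contains the unit ball of $\mathcal W$.

Thus each $v_0\in\mathcal W$ with $|v_0|\le\sqrt3$ equals $\Pi z_0$ for some $z_0\in\sqrt3\,U$. Near $v_0$, the map $v\mapsto z_0+v-v_0$ is a right inverse of $\Pi$ with values in $2U$. Both properties are preserved by convex combinations. A smooth partition of unity therefore gives a smooth map $\zeta$ into $2U$, defined near the closed ball of radius $\sqrt3$ in $\mathcal W$, with $\Pi\zeta(v)=v$. On $\mathbf R^{2\nu}$ define

$$\mu=\zeta\circ\mu_0\circ\Pi,$$

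and give any remaining coordinates of $\mathbf R^k$ zero drift.

This drift is smooth, and its values lie in a symmetric box with diagonal $L_0=4\kappa$. The process $\Pi X$ is exactly the diffusion (13). Applying a map to a family of laws cannot decrease their overlap, so Proposition 9 holds for $X$, with $C\subseteq\mathcal W$.

We apply it with radius $R'=RL/L_0\le RL$. Then

$$q=\frac m{1+R'}\ge\frac n{3(1+RL)}\ge100,\qquad\log q\ge\frac12\log\Big(2+\frac n{1+RL}\Big).$$

Finally, replace $X_s$ by $\alpha X_{s/\alpha^2}$, where $\alpha=L_0/L$. This turns the diagonal $L_0$ into $L$ and the radius $R'$ into $R$, and leaves $\sup_t\epsilon_t$ unchanged. This proves (1). ∎

**Remark.** *Drift conditions.* For a fixed $t$, the examples of Theorem 3 can be made to satisfy a geometric drift condition, at the cost of reducing $a$. Start from the example for $L/2$, and enlarge its box so that every $d_i>0$. Outside a large ball, interpolate smoothly to the drift $(-d_i\tanh x_i)_i$. The overlap of the finite set $C$ at time $t$ changes arbitrarily little. For small $\eta>0$, the function $\sum_i\cosh(\eta x_i)$ then satisfies the generator inequality of Roberts and Rosenthal (1996, Corollary 2), relative to some compact set.

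**Remark.** *Langevin diffusions.* For a fixed $t$, the bound of Proposition 9 also holds for a Langevin diffusion for which an arbitrarily large cube is $2\sqrt3$-medium. Let $g$ be bounded, smooth and even, with $|g'|\le1$, and equal to $\log\cosh$ on a long interval about $0$. Take the drift $\nabla\Psi$, where

$$\Psi(\theta,y)=v\theta+\sum_{i=1}^m\psi\Big(\frac\theta{vi}\Big)\,g\Big(\frac{y_i}{\sqrt i}\Big).$$

For large $v$ we have $|\nabla\Psi-(v,0)|^2\le3$. Let $v\to\infty$, and then let the interval grow. By Girsanov's theorem, the law of $Y$ on $[0,t]$ converges in total variation to that of (13) with the exact clock $\theta_s=s$. This clock is good, so the limiting overlap is at most $e^{-z}<e^{-z/2}$. It remains to alter $\Psi$ outside a large enough cube so that $e^{2\Psi}$ is integrable. The construction of Section 5.3 need not preserve gradients, and we do not know whether (1) holds for gradient drifts under the box condition.
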